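# Rigidity of Random Utility Models for Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## 1 Utility Models of Engagement

Gillenwater et al. [2018] model a user who is shown a set $S$ as engaging with a subset drawn from the determinantal point process (DPP) with kernel $L_S$. They prove that its expected size, the induced cardinality $f(S)$, is monotone and fractionally subadditive, and that adding an item never makes another item more likely to be chosen. These are facts about averages over users. We ask what the individual users can be like.

Let $\mathcal X$ be a set of unit vectors in a real Hilbert space, called *types*. The *catalog* $\mathcal X\times\mathbb N$ contains infinitely many copies of each type. Item $i$ has type $\phi_i$, and $L_{ij}=\langle\phi_i,\phi_j\rangle$. A *bundle* is a finite set of items. A *slate* is a bundle $S$ with *qualities* $x\in(0,\infty)^S$. Write $x^Y=\prod_{i\in Y}x_i$ and $A_x=\sum_{i\in S}x_i\phi_i\phi_i^\top$. The DPP selects $Y\subseteq S$ with probability
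$$P_x(Y)=\frac{x^Y\det(L_Y)}{Z(x)},\qquad Z(x)=\det(I+A_x).\tag{1}$$

A *utility model* is a family of random variables $U(Y)\in[-\infty,\infty)$, one per bundle, with $U(\emptyset)=0$. We require that on every slate the maximizer of $U(Y)+\sum_{i\in Y}\log x_i$ is almost surely unique and has law $P_x$. This maximizer is said to *win*. The model is *symmetric* if its law is unchanged by swapping two copies of a type. One symmetric model is the *Gumbel model*
$$U(Y)=\log\det(L_Y)+\gamma_Y-\gamma_\emptyset,\tag{2}$$
where the $\gamma_Y$ are independent standard Gumbel variables. Its noise treats bundles that differ in one item as unrelated.

Other models can exist. If the types are orthogonal, a user may make an independent logit choice within each type. Call $\mathcal X$ *finely connected* if for any two types there is an $\ell<\infty$ such that they are joined by chains in $\mathcal X$ of total length at most $\ell$ with arbitrarily short steps. Examples are the unit sphere of $\mathbb R^d$ for $d\ge2$, and the features of a Gaussian kernel on a convex domain.

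We prove the following.

- If $\mathcal X$ is finely connected, the Gumbel model is the only symmetric utility model (Theorem 1).
- An approximate version holds on sufficiently large finite catalogs, without assuming symmetry (Theorem 2). For some rank-$d$ kernels, this rules out submodular users and perturbations of order below $d$. It also forces the removal of one item to change $\Omega(d)$ other choices, which is the largest possible order.
- If qualities are fixed and users are only assumed to be unaffected by rejected items, monotonicity can hold user by user under arbitrary duplication only for direct sums of rank-one kernels (Theorem 3). For some rank-$d$ kernels, adding one item must bring in $\Omega(\sqrt d)$ previously rejected items (Theorem 4).

The finite catalogs are large, and we give no bound on their size. We do not know whether the order $\sqrt d$ is tight.

The Gumbel representation of logit choice is classical, as is its uniqueness among i.i.d. noise models [McFadden, 1974, Yellott, 1977]. There, each alternative's mean utility can be shifted separately. Here, $n$ qualities shift $2^n$ alternatives, and independence is the conclusion. Aarts et al. [2023] study DPPs as subset choice models within the random utility framework. In machine learning, a utility model is an exact perturb-and-MAP sampler whose noise does not depend on the qualities. Low-order noise is commonly used as an approximation [Papandreou and Yuille, 2011, Hazan and Jaakkola, 2012]. Finally, the DPPs on any two slates $S$ and $S+i$ can be coupled so that no item of $S$ enters and at most one leaves [Lyons, 2003, Pemantle and Peres, 2014]. Our obstructions arise from serving all slates at once.

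## 2 Thresholds of Nearby Types

We begin with two lemmas about a symmetric utility model. The first attaches a random threshold to each type, and the second compares the thresholds of nearby types. Put $V=e^U$, and abbreviate $V(\{j\})$ and $V(\{j,l\})$ to $V(j)$ and $V(jl)$.

**Lemma 2.1.** *For each bundle $Y$, almost surely $V(Y)>0$ if and only if $\det(L_Y)>0$. For each type $a$, the averages of $1/V(j)$ over the copies $j$ of $a$ converge almost surely to $1/\alpha_a$, where $\alpha_a$ is a standard exponential variable. If $j$ and $l$ have distinct types $a$ and $b$, then*
$$\Pr[xV(j)\le1,\ yV(l)\le1]=\mathbb E\,e^{-x\alpha_a-y\alpha_b}.\tag{3}$$

*Proof.* Offer the slate $Y$ with a common quality tending to infinity. Then $Y$ eventually wins exactly when $V(Y)>0$. Meanwhile $P_x(Y)$ tends to 1 if $\det(L_Y)>0$ and is zero otherwise. This gives the first claim. In particular, $V$ vanishes on bundles containing two copies of a type.

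On a slate $S$ of copies of $a$, the probability that $\emptyset$ wins is therefore
$$\Pr[1/V(j)>x_j\ \ \forall j\in S]=\frac1{1+\sum_jx_j}=\int_0^\infty e^{-\alpha}\prod_{j\in S}e^{-\alpha x_j}\,d\alpha .$$
This determines the law of the sequence $1/V(j)$. It is i.i.d. exponential with a random rate $\alpha_a$, which is itself standard exponential. The law of large numbers gives the second claim.

By symmetry, the left side of (3) is the expected product of two empirical frequencies, each taken over $N$ copies. As $N\to\infty$, they converge to $e^{-x\alpha_a}$ and $e^{-y\alpha_b}$. ∎

The next lemma is the main estimate. It shows that thresholds differ by asymptotically less than any fixed multiple of the distance between their types.

**Lemma 2.2.** *Let $a\ne b$ be types, and let $\sigma=1-\langle a,b\rangle^2$. For every integer $r\ge1$,*
$$\mathbb E\big(e^{-\alpha_a}-e^{-\alpha_b}\big)^2\le\frac{16\sigma}{r}+4(r+1)^{2r^2}\sigma^2.\tag{4}$$

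*Proof.* Denote the left side by $2\Gamma$ and the quantity in (3) by $F(x,y)$, so that $\Gamma=\frac13-F(1,1)$. We have
$$\frac1{1+x+y}-F(x,y)=xy\int_0^\infty\!\!\int_0^\infty e^{-xs-yt}\Big(\Pr[\alpha_a\le\min(s,t)]-\Pr[\alpha_a\le s,\,\alpha_b\le t]\Big)\,ds\,dt .$$
The integrand is nonnegative, because $\alpha_a$ and $\alpha_b$ have the same law. Hence this expression is at least $xy\Gamma$ when $x,y\le1$.

Let $j,j'$ be copies of $a$, and let $l$ be a copy of $b$. Let $W(x,y)$ be the event that $\{j,l\}$ wins on the slate $\{j,l\}$ with qualities $(x,y)$. Then $\Pr[W(x,y)]=\sigma xy/Z$, where $Z=1+x+y+\sigma xy$. The winner is $\emptyset$ or $\{j,l\}$ with probability $(1+\sigma xy)/Z\ge1/(1+x+y)$. If $\emptyset$ wins, the event in (3) occurs. So for $x,y\le1$,
$$\Pr\big[W(x,y)\text{ and }\max(xV(j),yV(l))>1\big]\ge xy\Gamma.\tag{5}$$

We apply (5) at many qualities with the same product. Set $K=r+1$, $m=r^2$ and $c=K^{-m}$. For $i=1,\dots,m$, let $x_i=K^{-i}$, $y_i=K^{i-m}$ and $W_i=W(x_i,y_i)$. Define
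$$D_i=W_i\cap\{x_iV(j)>1\},\qquad E_i=W_i\cap\{y_iV(l)>1\}.$$
Since $x_iy_i=c$, (5) gives
$$\sum_i\big(\Pr[D_i]+\Pr[E_i]\big)\ge mc\Gamma.\tag{6}$$
To bound this sum from above, let $H=\{cV(jl)>V(j')/r\}$. We use three observations.

- *The events barely overlap.* Let $i<i'$. On $W_i\cap W_{i'}$ we have $y_iV(jl)>V(j)$ and $x_{i'}V(jl)>V(l)$. So $\{j,l\}$ beats both singletons at qualities $(x_{i'},y_i)$. On $D_{i'}$, and also on $E_i$, one of those singletons beats $\emptyset$. Hence both $D_i\cap D_{i'}$ and $E_i\cap E_{i'}$ lie in $W(x_{i'},y_i)$. That event has probability at most $\sigma cK^{i-i'}$. The sum of these bounds over $i<i'$ is at most $m\sigma c/r$.

- *Most of $W_i$ lies in $H$.* Add $j'$, with quality $1/r$, to the slate defining $W_i$. The normalizer grows by $(1+\sigma y_i)/r\le2/r$. If $\{j,l\}$ wins on the larger slate, then $W_i\cap H$ occurs. Thus $\Pr[W_i\setminus H]\le2\sigma c/r$.

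- *The event $H\cap\bigcup_iW_i$ is rare.* Offer $j,l,j'$ with qualities $1,1,q$, where $q=1/(rc)$. On this event, $\{j,l\}$ beats $\emptyset$ and all three singletons. So either it wins, which has probability at most $\sigma/q$, or
$$qV(j'l)\ge V(jl)>V(l).$$
In the second case, for all large enough qualities of $l$, the bundle $\{j,l\}$ wins without $j'$ but does not win with $j'$. Winning with $j'$ implies winning without it. Sending the quality of $l$ to infinity in (1) therefore bounds the probability of the second case by
$$\frac{\sigma}{1+\sigma}-\frac{\sigma}{1+\sigma+q\sigma}\le q\sigma^2.$$

Combining the observations,
$$\begin{aligned}
\sum_i\Pr[D_i]&\le\sum_i\Pr[W_i\setminus H]+\Pr\Big[H\cap\bigcup_iW_i\Big]+\sum_{i<i'}\Pr[D_i\cap D_{i'}]&&\text{(Bonferroni)}\\
&\le\frac{2m\sigma c}{r}+r\sigma c+\frac{\sigma^2}{rc}+\frac{m\sigma c}{r}\\
&=4r\sigma c+\frac{\sigma^2}{rc}.&&\text{(since }m=r^2\text{)}
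\end{aligned}$$
The same bound holds for the $E_i$. By (6), $\Gamma\le8\sigma/r+2\sigma^2/c^2$, which is (4). ∎

**Corollary 2.3.** *If $\mathcal X$ is finely connected, then $\alpha_a=\alpha_b$ almost surely for any two types.*

*Proof.* Join $a$ to $b$ by a chain of length at most $\ell$ with steps at most $\delta$. For each step, $\sigma$ is at most the squared step length. Lemma 2.2 and the triangle inequality in $L^2$ give
$$\big\|e^{-\alpha_a}-e^{-\alpha_b}\big\|_2\le\ell\sqrt{16/r+4(r+1)^{2r^2}\delta^2}.$$
Let $\delta\to0$, and then $r\to\infty$. ∎

## 3 Uniqueness of the Utility Model

Uniqueness needs two more lemmas. The first applies Corollary 2.3 in the presence of an arbitrary slate, and so determines the law of the winning utility up to a common shift.

**Lemma 3.1.** *Let $\mathcal X$ be finely connected and $U$ a symmetric utility model. Let $\kappa$ be the common value of $1/\alpha_a$. For every slate $(S,x)$ and every $t>0$,*
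$$\Pr\Big[\max_{Y\subseteq S}x^Y\kappa V(Y)\le t\Big]=e^{-Z(x)/t}.\tag{7}$$

*Proof.* For bundles $Q$ disjoint from $S$, define
$$V_x(Q)=\max_{Y\subseteq S}x^YV(Y\cup Q),\qquad Z_x(Q)=\sum_{Y\subseteq S}x^Y\det(L_{Y\cup Q}).$$
Suppose further items are offered with qualities $y$. The part of the winner outside $S$ is the unique maximizer of $y^QV_x(Q)$, and its law is proportional to $y^QZ_x(Q)$.

Let $B=(I+A_x)^{-1}$. Comparing coefficients of $y^Q$ in the identity $\det(I+A_x+A_y)=Z(x)\det(I+B^{1/2}A_yB^{1/2})$ gives
$$Z_x(Q)=Z(x)\det\big[\langle\phi_i,B\phi_j\rangle\big]_{i,j\in Q}.$$
It follows that
$$V'(Q)=\frac{V_x(Q)}{V_x(\emptyset)\prod_{i\in Q}\langle\phi_i,B\phi_i\rangle}$$
is the exponential of a symmetric utility model on the items outside $S$, with each type $a$ replaced by $B^{1/2}a/\|B^{1/2}a\|$. This replacement is injective and Lipschitz, so the new types are finely connected. Each still has infinitely many copies.

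By Lemma 2.1 and Corollary 2.3 applied to $V'$, there is a single standard exponential variable $\alpha_x$ such that, for every type $a$, almost surely
$$\frac{Z(x)}{\alpha_xV_x(\emptyset)}=\lim_{N\to\infty}\frac1N\sum_j\frac{Z_x(j)}{V_x(j)}.\tag{8}$$
Here $j$ runs over the first $N$ copies of $a$ outside $S$.

Delete one item from $S$, and take $a$ in (8) to be its type. Neither $Z_x(j)$ nor $V_x(j)$ changes, because bundles with two copies of $a$ contribute nothing. So the left side of (8) does not change. Deleting all the items in turn shows that it equals its value on the empty slate, which is $\kappa$. Thus $\kappa V_x(\emptyset)=Z(x)/\alpha_x$, and (7) follows. ∎

Equation (7) gives the joint distribution function only at thresholds of product form. The second lemma lets us pass from these to independence. (It is a form of hypergraph quasirandomness [Chung and Graham, 1990, Kohayakawa et al., 2002]. We include the short proof.)

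For $h:[N]^k\to\mathbb R$, define the seminorm $\|h\|=\sup|\operatorname{avg}(h\,g_1\cdots g_k)|$. The supremum is over functions $g_i:[N]^k\to[-1,1]$ such that $g_i$ does not depend on coordinate $i$. For a box $\mathcal B=[n_1]\times\dots\times[n_k]$, define
$$\tau_{\mathcal B}(h)=\operatorname{avg}\prod_{s\in\mathcal B}h(j_{1,s_1},\dots,j_{k,s_k}),$$
where the indices $j_{i,s_i}$ range independently over $[N]$.

**Lemma 3.2.** *For each $N$, let $h:[N]^k\to[0,1]$ be random. Suppose that $\mathbb E\,\tau_{\mathcal B}(h)\to p^{|\mathcal B|}$ for every box $\mathcal B$ as $N\to\infty$. Then $\mathbb E\|h-p\|\to0$.*

*Proof.* For $k=1$ we have $\|h-p\|=|\operatorname{avg}h-p|$, and the first two moments of $\operatorname{avg}h$ tend to $p$ and $p^2$.

For $k>1$, let $h_u$ be $h$ with its last coordinate fixed to $u$. Take $u,u'$ independent and uniform. The boxes $\mathcal B\times[1]$ and $\mathcal B\times[2]$ show that $h_u$ and $h_uh_{u'}$ satisfy the hypothesis in dimension $k-1$, with parameters $p$ and $p^2$. Cauchy–Schwarz over the first $k-1$ coordinates removes $g_k$ and gives
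$$\begin{aligned}
\mathbb E\|h-p\|^2&\le\mathbb E\|(h_u-p)(h_{u'}-p)\|\\
&\le\mathbb E\|h_uh_{u'}-p^2\|+2p\,\mathbb E\|h_u-p\|.&&\text{(triangle inequality)}
\end{aligned}$$
Both terms tend to zero by induction. ∎

We can now identify the model.

**Theorem 1.** *Let $\mathcal X$ be finely connected, and let $U$ be a symmetric utility model on $\mathcal X\times\mathbb N$. Then $U$ has the law of the Gumbel model (2).*

*Proof.* By Lemma 2.1, we need only consider bundles with $\det(L_Y)>0$. For these, set $\gamma_Y=\log(\kappa V(Y)/\det(L_Y))$, so that (2) holds. The variable $\kappa$ is unaffected by swapping copies, so $\gamma$ inherits the symmetry of $U$. By (7) on the empty slate, $\gamma_\emptyset$ is standard Gumbel.

Let $Y$ have $k\ge1$ items, of types $a_1,\dots,a_k$, which are necessarily distinct. Let $J_i$ be a finite nonempty set of copies of $a_i$. Apply (7) to the slate $\bigcup_iJ_i$, with all qualities $\lambda$ and with $t=\lambda^ke^s\det(L_Y)$. As $\lambda\to\infty$, only the bundles with one item from each $J_i$ remain. We obtain
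$$\Pr\big[\gamma_{\{j_1,\dots,j_k\}}\le s\ \ \forall j_1\in J_1,\dots,j_k\in J_k\big]=p^{|J_1|\cdots|J_k|},\qquad p=e^{-e^{-s}}.\tag{9}$$
In particular, $\gamma_Y$ is standard Gumbel.

For independence, take a finite family of at least two bundles and a threshold $s_{Y'}$ for each member $Y'$. Let $Y$ be a largest member, and put $s=s_Y$. Choose each $J_i$ to consist of $N$ copies that do not appear in the family. Let $h(j_1,\dots,j_k)$ be the indicator of $\gamma_{\{j_1,\dots,j_k\}}\le s$. Repeated indices have vanishing frequency as $N\to\infty$, so (9) gives the hypothesis of Lemma 3.2.

Replace the items of $Y$ by $j_1,\dots,j_k$ throughout the family. This preserves the joint law. Every other member omits some item of $Y$, so its indicator does not depend on the corresponding $j_i$. Averaging over all replacements gives
$$\Big|\mathbb E\Big[\big(\mathbf 1[\gamma_Y\le s]-p\big)\prod_{Y'\ne Y}\mathbf 1[\gamma_{Y'}\le s_{Y'}]\Big]\Big|\le\mathbb E\|h-p\|\longrightarrow0 .$$
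The left side does not depend on $N$, so it is zero. By induction on the size of the family, the joint distribution function factors. ∎

## 4 Rigidity on Finite Catalogs

Compactness carries Theorem 1 to finite catalogs and to inexact, asymmetric models. Call $U$ a *$\delta$-approximate utility model* if, on every slate, each bundle $Y$ is the unique maximizer with probability at least $P_x(Y)-\delta$.

**Theorem 2.** *Let $\mathcal X$ be finely connected, let $S$ be a bundle, and let $\varepsilon>0$. Fix a metric for weak convergence of laws on $[-\infty,\infty]^{2^S}$. There are a finite catalog $\mathcal X_0\times[N]\supseteq S$ and a $\delta>0$ with the following property. Let $U$ be any $\delta$-approximate utility model on this catalog, and let $\pi$ be an independent uniformly random type-preserving permutation. Then the law of $(U(\pi Y))_{Y\subseteq S}$ is within $\varepsilon$ of its law in the Gumbel model.*

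*Proof.* Starting from the types in $S$ and repeatedly adding connecting chains, we obtain a countable finely connected subset of $\mathcal X$. Exhaust its catalog by finite product catalogs. If the theorem fails, the $n$th of these carries a counterexample with $\delta=1/n$. Compose it with $\pi$, and extend it by zero to the remaining bundles. A countable product of copies of $[-\infty,\infty]$ is compact and metrizable. So a subsequence converges in law to some $U$, which is symmetric and has $U(\emptyset)=0$.

On any slate, the event that $Y$ is a maximizer is closed. Its probability under $U$ is therefore at least $P_x(Y)$. Taking $Y=\emptyset$ and letting the qualities tend to zero shows that $U<\infty$ almost surely.

Form $x'$ from $x$ by slightly lowering the qualities in $Y$ and slightly raising the others. If $Y$ is a maximizer at $x'$, it is the unique maximizer at $x$. Letting $x'\to x$, we see that $Y$ is the unique maximizer at $x$ with probability at least $P_x(Y)$. These bounds sum to 1, so $U$ is a utility model. By Theorem 1 it is the Gumbel model, which contradicts the choice of the counterexamples. ∎

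**Corollary 4.1.** *For every $d\ge2$ and $\varepsilon>0$, there are a finite catalog of unit vectors in $\mathbb R^d$ and a $\delta>0$ such that every $\delta$-approximate utility model has the following properties.*

1. *There is a slate of $d$ orthonormal items, with unit qualities, on which removing one specified item changes the choice of at least $(d-1)/4-\varepsilon$ other items in expectation.*
2. *With probability at least $1-\varepsilon$, there are items $j,l$ with $U(\{j,l\})>U(\{j\})+U(\{l\})$. So at most an $\varepsilon$ fraction of users have submodular or fractionally subadditive utilities.*
3. *$U$ is not of the form $\log\det(L_Y)+\sum_{Q\subseteq Y,\,|Q|<d}\xi_Q$ for any real random variables $\xi_Q$, however correlated.*

*Proof.* Apply Theorem 2 to the sphere, with $S$ consisting of $m$ copies of an orthonormal basis. Each quantity below is the expectation of a bounded function that is almost surely continuous under the Gumbel law. So it suffices to compute under that law.

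On one copy of the basis, a given item $i$ is chosen with probability $1/2$. Conditionally on this, the best bundle with $i$ and the best bundle without $i$ are independent and uniform. The expected number of changes is thus $(d-1)/4$. Some value of $\pi$ attains at least the average over $\pi$, which gives the first claim.

For the second, take $m$ disjoint orthogonal pairs $\{j,l\}$. Given $\gamma_\emptyset$, the events $\gamma_{\{j,l\}}+\gamma_\emptyset>\gamma_{\{j\}}+\gamma_{\{l\}}$ are independent with a common positive probability. For large $m$, one of them occurs with probability above $1-\varepsilon/2$.

For the third, consider $\sum_Y(-1)^{|Y|}U(\pi Y)$ over the subsets of one copy of the basis. It vanishes for models of the stated form, and is almost surely nonzero in the Gumbel model. ∎

A rank-$d$ DPP selects at most $d$ items, so the first claim is optimal up to a constant factor. It holds even though the items on that slate are independent under the DPP.

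## 5 Monotonicity of Individual Engagement

We now drop utilities and fix the qualities, so that only the offered set varies, as in Gillenwater et al. [2018]. Let $L$ be the Gram matrix of finitely many vectors $\phi_i$ of arbitrary lengths. A *choice model* is a random map $C$ such that each $C(S)\subseteq S$ is distributed as the DPP with kernel $L_S$. It is *consistent* if $C(T)\subseteq S\subseteq T$ implies $C(S)=C(T)$. Any user who follows a strict ranking of bundles is consistent.

**Theorem 3.** *Let $L^{(N)}$ be the kernel with $N$ copies of each item of $L$. The following are equivalent.*

1. *For every $N$, $L^{(N)}$ has a consistent choice model in which $|C(S)|\le|C(T)|$ whenever $S\subseteq T$.*
2. *Any two of the vectors $\phi_i$ are parallel or orthogonal.*

*Proof.*

- *If any two vectors are parallel or orthogonal, a model exists.* Zero vectors are never chosen, and the rest form mutually orthogonal parallel classes. In each class, independently rank the items and an outside option by Gumbel-perturbed log-weights, and select the best available option. This is consistent and has monotone size. Its law is the DPP, because the determinants factor over the classes.

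- *Otherwise, no model exists for large $N$.* Take two vectors with squared lengths $a,b$ and Gram determinant $\Delta$, where $0<\Delta<ab$. Call a pair of their copies *accepted* if it is chosen in full when offered alone. For a set $S$ of such copies, $|C(S)|=2$ exactly when $S$ contains an accepted pair. Consistency gives one direction, and monotonicity gives the other.

  So $p$ copies of the first vector and $i$ copies of the second contain no accepted pair with probability
  $$\frac{1+ap+bi}{1+ap+bi+\Delta pi}=1-\mu_p+\frac{\mu_p\lambda_p}{i+\lambda_p},\qquad\mu_p=\frac{\Delta p}{b+\Delta p},\quad\lambda_p=\frac{1+ap}{b+\Delta p}.$$
  Let $E_p$ be the event that each of the $N$ copies of the second vector forms an accepted pair with one of the first $p$ copies of the first. By inclusion–exclusion,
  $$\Pr[E_p]=\mu_p\sum_{i=0}^N(-1)^i\binom Ni\frac{\lambda_p}{i+\lambda_p}=\mu_p\prod_{i=1}^N\frac{i}{i+\lambda_p}=\Theta\big(N^{-\lambda_p}\big).$$
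  Since $\Delta<ab$, we have $\lambda_2>\lambda_1$. Hence $\Pr[E_2]<\Pr[E_1]$ for large $N$, which contradicts $E_1\subseteq E_2$. ∎

## 6 Complementarity of Individual Engagement

Our last result shows that consistent users must sometimes treat many items as complements. It rests on a formula for the probability of two separate rejections.

**Lemma 6.1.** *Let $C$ be a consistent choice model, and let $j,l\notin T$ be distinct items. Put $B=(I+\sum_{i\in T}\phi_i\phi_i^\top)^{-1}$ and $G_{jl}=\langle\phi_j,B\phi_l\rangle$. Then*
$$\Pr[j\notin C(T+j),\ l\notin C(T+l)]=\frac1{(1+G_{jj})(1+G_{ll})-G_{jl}^2}+\beta,$$
*where $\beta$ is the probability that both items are rejected separately and both lie in $C(T+j+l)$. If $\phi_j=\phi_l$, then $\beta=0$.*

*Proof.* The fraction is the ratio of the normalizers of $T$ and $T+j+l$, so it equals $\Pr[C(T+j+l)\subseteq T]$. By consistency, that event implies both rejections. Conversely, suppose both items are rejected separately and one of them, say $l$, is missing from $C(T+j+l)$. Then $C(T+j+l)=C(T+j)\subseteq T$. Finally, a DPP never selects two equal vectors. ∎

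(The proof below uses a triangle inequality along a path of nearby vectors. This device is familiar from chained Bell inequalities [Pearle, 1970] and from similarity hashing [Charikar, 2002].)

**Theorem 4.** *There is a constant $c>0$ such that, for all large $d$, some finite kernel of rank $d$ has the following property. Every consistent choice model has a set $S$ with $|S|\le d$ and an item $i\notin S$ for which*
$$\mathbb E\,\big|(C(S+i)\cap S)\setminus C(S)\big|\ge c\sqrt d .$$

*Proof.* Take a finite $(1/N)$-net of the unit sphere in $\mathbb R^d$. For each net point $v$, include $N$ *short* items with vector $v$ and one *long* item with vector $Nv$. The items of a point on the sphere are those of its nearest net point. Below, $o(1)$ refers to $N\to\infty$ with $d$ fixed, uniformly over choice models.

Let $R$ be the maximum, over $|S|\le d$ and $i\notin S$, of the expected number of items of $S$ whose status changes when $i$ is added. Draw a random short item by choosing a uniform point and then a uniform short item of that point. Let $T$ consist of $\lfloor d/2\rfloor$ independent such items, and let $j$ be one more. If $i$ is a long item or another random short item, independent of these, then exchangeability gives
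$$\Pr[j\text{ changes status when }i\text{ is added to }T+j]\le2R/d+o(1).\tag{10}$$

Let $\rho_T(a)$ be the fraction of short items $j$ of the point $a$ with $j\notin C(T+j)$. Write $G_{ab}=\langle a,Bb\rangle$. Averaging Lemma 6.1 over copies gives, for fixed $T,a,b$,
$$\mathbb E\big(\rho_T(a)-\rho_T(b)\big)^2=\frac1{1+2G_{aa}}+\frac1{1+2G_{bb}}-\frac2{(1+G_{aa})(1+G_{bb})-G_{ab}^2}-2\bar\beta+o(1),\tag{11}$$
where $\bar\beta\ge0$ is the corresponding average of $\beta$. We use (11) twice.

- *Independent points differ.* Let $a,b$ be independent and uniform. For $g\in[0,1]$ we have $\frac1{1+2g}-\frac1{(1+g)^2}\ge g^2/12$. Dropping $G_{ab}^2$ from the third fraction in (11) changes it by at most $2G_{ab}^2$. By the AM–GM inequality, (11) is therefore at least
$$\tfrac1{12}\big(G_{aa}^2+G_{bb}^2\big)-2G_{ab}^2-2\bar\beta-o(1).$$
Now $\mathbb EG_{aa}=\mathbb E\operatorname{Tr}(B)/d\ge1/2$ and $\mathbb EG_{ab}^2\le1/d$, while (10) bounds $\mathbb E\bar\beta$. Since $\rho_T\in[0,1]$,
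$$\mathbb E|\rho_T(a)-\rho_T(b)|\ge\frac1{24}-\frac{2+4R}{d}-o(1).\tag{12}$$

- *Reflected points agree.* Let $u$ be uniform and independent, let $i$ be its long item, and put $a'=a-2\langle a,u\rangle u$. The matrix $B$ of the set $T+i$ satisfies $\|B^{1/2}(a-a')\|=O(1/N)$. So in (11) for $T+i,a,a'$, the three fractions cancel up to $o(1)$. This gives $\mathbb E|\rho_{T+i}(a)-\rho_{T+i}(a')|=o(1)$. Each of $a$ and $a'$ is uniform and independent of $u$. Applying (10) to both,
$$\mathbb E|\rho_T(a)-\rho_T(a')|\le4R/d+o(1).\tag{13}$$

Let $\psi(\theta)=\mathbb E|\rho_T(a)-\rho_T(b)|$ for a uniformly random pair at angle $\theta$. For $0<\theta\le\pi/2$, any two points are joined by at most $2\pi/\theta$ steps of angle exactly $\theta$: follow the geodesic and finish with an isosceles triangle. Rotating this path at random and using the triangle inequality gives $\psi(\theta)\ge\frac{\theta}{2\pi}\sup\psi$.

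The pair $(a,a')$ has a rotation-invariant law, and its angle is $2\arcsin|\langle a,u\rangle|$. For large $d$, this lies in $[1/\sqrt d,\pi/2]$ with probability at least $1/2$, because $\sqrt d\,\langle a,u\rangle$ tends in law to a standard Gaussian. Together with (12) and (13), this yields
$$\frac{4R}{d}\ge\frac1{4\pi\sqrt d}\Big(\frac1{24}-\frac{2+4R}{d}\Big)-o(1).$$
So $R=\Omega(\sqrt d)$ once $N$ is large enough.

Take $S$ and $i$ attaining $R$. By the monotonicity of induced cardinality [Gillenwater et al., 2018],
$$\mathbb E|C(S+i)\cap S|\ge f(S+i)-1\ge f(S)-1.$$
Thus expected departures from the chosen set exceed expected arrivals from $S$ by at most 1. The two sum to $R$, so the expected number of arrivals is at least $(R-1)/2$. ∎
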